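# Optimal convergence rates for density estimation from heavy-tailed grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a skew density from $n$ sums of $m$ independent copies. As in Meister (2007), the modulus of its Fourier transform lies between two multiples of a polynomial or exponential envelope. We replace the second moment condition of earlier work by a bound on $E\ln^q(e+|X|)$. For $q\ge1$, the known rates remain attainable. For $0\le q<1$, they do not: under mild restrictions on the constants of the class, the exact minimax rate has $m+(1-q)/(2+2q)$ in place of $m$ in its exponent. Thus, dropping the moment condition costs precisely half a summand. The upper bound rests on a sharp intermediate value inequality for Fourier transforms of measures.

*Key words:* aggregated data; convolution roots; logarithmic moments; minimax convergence rates; Wiener algebra.

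*MSC:* 62G07, 42A38

## 1. Introduction

Pooled measurements occur in econometrics and in epidemiology; see Linton & Whang (2002) and Delaigle & Zhou (2015). In the basic model, the $X_{ij}$ are i.i.d. with an unknown density $f_X$, and one observes

$$Y_i=\sum_{j=1}^m X_{ij},\qquad i=1,\ldots,n,\tag{1}$$

for a fixed $m\ge2$. The Fourier transforms satisfy $f_Y^{ft}=(f_X^{ft})^m$. If $f_X$ is even and $f_X^{ft}$ has no zeros, the positive root is the correct one. For that case Meister (2007) obtains the optimal mean integrated squared error (MISE) without any assumption on the tails of $f_X$.

For skew densities, one of $m$ roots must be selected at each frequency. Meister (2007, Proposition 2) and Duval & Kappus (2017) follow the phase of the empirical transform continuously from the origin. Both assume a bounded second moment and two-sided bounds on $|f_X^{ft}|$. When $|f_X^{ft}(t)|$ is of order $|t|^{-\beta-1/2}$, they reach the rate $(\ln n/n)^{2\beta/[m(2\beta+1)]}$, and Duval & Kappus give a lower bound which matches up to the logarithm. Belomestny et al. (2024, Theorem 4.1) bound the pointwise risk conditionally on uniform closeness of the empirical transform to $f_Y^{ft}$.

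This note determines how far the moment condition can be relaxed in Meister's classes. A first logarithmic moment suffices. Any smaller power of the logarithm leads to a polynomially slower rate, which we identify exactly. Nevertheless, a polynomial rate survives with no tail condition at all. We know of no earlier minimax result for skew densities in this setting.

Section 2 contains the minimax rates. Section 3 shows that the loss already occurs at a single fixed density, and Section 4 presents the inequality behind the upper bound. All proofs are in Section 5.

## 2. Minimax rates

We write $f^{ft}(t)=\int e^{itx}f(x)\,dx$, $\|\cdot\|$ for the $L_2(\mathbb R)$-norm, $\lambda$ for Lebesgue measure, and $\ell(x)=\ln(e+|x|)$. We use the envelopes

$$\rho(t)=t^{-\beta-1/2},\quad\beta>1/2,\qquad\text{or}\qquad\rho(t)=t^{(\gamma-1)/2}\exp(-C_4t^\gamma),\quad\gamma,C_4>0,$$

called ordinary smooth and supersmooth, respectively. Fix $T>0$ with $\rho'<0$ on $[T,\infty)$, and constants $0<C_2\le C_3$, $C_7\ge1$, $q\ge0$. The class $\mathcal F_q$, assumed non-empty, consists of all densities $f$ with

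$$C_2\rho(|t|)\le|f^{ft}(t)|\le C_3\rho(|t|)\ \text{ for }|t|\ge T,\qquad|f^{ft}(t)|\ge|f^{ft}(T)|\ \text{ for }|t|\le T,\tag{2}$$

$$\int\ell(x)^qf(x)\,dx\le C_7.\tag{3}$$

Condition (2) corresponds to conditions (5) and (8) of Meister (2007), and (3) replaces his second moment bound. For $q=0$, condition (3) is void. Put

$$m_q=m+\frac{1-q}{2(1+q)},\qquad\varepsilon_n=\begin{cases}n^{-1/(2m_q)},&q<1,\\(\ln n/n)^{1/(2m)},&q\ge1,\end{cases}$$

and define $r_n$ as follows.

| | ordinary smooth | supersmooth |
|---|---|---|
| $0\le q<1$ | $n^{-2\beta/[m_q(2\beta+1)]}$ | $(\ln n)^{1/\gamma-1}\,n^{-1/m_q}$ |
| $q\ge1$ | $(\ln n/n)^{2\beta/[m(2\beta+1)]}$ | $(\ln n)^{1/\gamma-1}(\ln n/n)^{1/m}$ |

Our estimator fits $\hat f_Y^{ft}(t)=n^{-1}\sum_k\exp(itY_k)$ outside an exponentially small set of frequencies. Let $L=\varepsilon_n^{-1/(1+\min\{q,1\})}$, and let $g_1,g_2,\ldots$ be an $L_1$-dense sequence in $\mathcal F_q$. Given constants $A,B$, we define $\hat f_X$ as the first $g_i$ satisfying

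$$\lambda\big\{|t|\le n:\ |\hat f_Y^{ft}(t)-g_i^{ft}(t)^m|>2B\varepsilon_n^m\big\}\le e^{-AL},\tag{4}$$

and as $g_1$ if there is none. For another minimum distance estimator based on the empirical transform, see Neumann & Reiß (2009).

**Theorem 1** *(a) For every $q\ge0$ and both envelopes, there are constants $A,B$ such that*

$$\sup_{f_X\in\mathcal F_q}E\|\hat f_X-f_X\|^2=O(r_n).$$

*(b) Let $q<1$, or let $\rho$ be ordinary smooth. Assume that $C_2$ is sufficiently small and, if $q>0$, that $C_7$ is sufficiently large. Then there is $c>0$ such that, for all large $n$, every estimator $\hat f$ based on $Y_1,\ldots,Y_n$ satisfies*

$$\sup_{f_X\in\mathcal F_q}E\|\hat f-f_X\|^2\ge c\,r_n.$$

So $q=1$ is the smallest power of the logarithm under which the rates of Meister's Proposition 2 persist. Without a moment condition, the ordinary smooth rate is $n^{-2\beta/[(m+1/2)(2\beta+1)]}$. For pairs of observations and $\beta=1$, for instance, the exponent drops from $1/3$ to $4/15$.

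Part (b) allows $C_2=C_3$, so it remains valid when $|f_X^{ft}(t)|$ is known for $|t|\ge T$. For $q\ge1$, the densities in its proof have bounded second moments; hence the logarithm in the ordinary smooth rate is needed under the original condition as well. For supersmooth densities and $q\ge1$, we claim only the upper bound. The estimator (4) depends on the class and is not designed for computation.

The extra half summand has the following origin. Where $|f_X^{ft}|\approx\varepsilon$, let the phase turn by $2\pi/m$ within a window of width $e^{-L}$. This changes $f_X^{ft}$ beyond the window, but $f_Y^{ft}$ only inside it. The turn requires probability mass $\varepsilon$ on each of about $L$ dyadic scales, so $L$ can be of order $1/\varepsilon$. Among $e^L$ possible windows, the turn goes undetected if $n\varepsilon^{2m}$ is small compared with $L$. This gives $\varepsilon\approx n^{-1/(2m+1)}$.

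## 3. Individual rates

The densities behind Theorem 1(b) vary with $n$. The next result shows that the loss does not merely come from taking a supremum for each $n$.

**Proposition 1** *Under the assumptions of Theorem 1(b), let $(\hat f_n)_n$ be any sequence of estimators, and let $\xi_n>0$ tend to zero arbitrarily slowly. Then there is a single $f_X\in\mathcal F_q$ with*

$$\limsup_{n\to\infty}\ (\xi_nr_n)^{-1}E\|\hat f_n-f_X\|^2=\infty.$$

## 4. An intermediate value inequality

Under heavy tails, the empirical transform need not be uniformly accurate on an interval; see Csörgő (1981) and Marcus (1981) for the role of logarithmic tails in this question. To prove Theorem 1(a), we must therefore exclude a change of the root inside the exceptional set in (4). The following theorem does this.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $q\in[0,1]$ and $N\ge1$, and let $\sigma$ be a complex measure on $\mathbb R$ with $\int\ell^q\,d|\sigma|\le N$. Then, for every interval $I$ of length at most $2$,*

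$$\min\Big\{\lambda\big(I\cap\{|\sigma^{ft}|\le1\}\big),\ \lambda\big(I\cap\{|\sigma^{ft}|\ge2\}\big)\Big\}\le\exp\big(CN^{1/(1+q)}\big)\,\lambda\big(I\cap\{1<|\sigma^{ft}|<2\}\big).$$

The exponent is sharp. Take $I=[-1,1]$, and let $\sigma^{ft}$ be the trapezoid equal to $2$ on $[0,1]$ and to $0$ outside $[-\delta,1+\delta]$. The density of $\sigma$ is $O(\min\{1,|x|^{-1},\delta^{-1}x^{-2}\})$. Hence one may take $N=O(\ln^{1+q}(1/\delta))$, while the transition set in $I$ has measure at most $\delta$.

The closest results we know concern $\mathbb Z/p\mathbb Z$. Green & Konyagin (2009) show that a real function with mean zero and Wiener norm at most one takes a value of size $O((\ln p)^{-1/3+o(1)})$. For indicator functions, Sanders (2007) improves the corresponding exponent to $1/2$; the conjectured exponent is $1$. Theorem 2 with $q=0$ is a counterpart on the real line with exponent $1$. Its proof uses the ordering of scales in $\mathbb R$ and makes no statement about $\mathbb Z/p\mathbb Z$.

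## 5. Proofs

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ if both directions hold. In the proofs of Theorem 1 and Proposition 1, such factors may depend on $m$ and the class, and $n$ is sufficiently large.

Put $\Delta(t)=t$ in the ordinary smooth case and $\Delta(t)=t^{1-\gamma}$ in the supersmooth case. Direct calculation gives, for large $t$,

$$\int_t^\infty\rho^2+\rho(t)^4\int_T^t\rho^{-2}\lesssim\rho(t)^2\Delta(t),\tag{5}$$

$$\rho(u)\asymp\rho(t),\qquad|\rho^{(k)}(u)|\lesssim\rho(t)\Delta(t)^{-k}\qquad\text{for }t\le u\le t+3\Delta(t),\ k\le4.\tag{6}$$

If $\rho(t_n)$ is a constant multiple of $\varepsilon_n$, then $\rho(t_n)^2\Delta(t_n)\asymp r_n$. We also note that $n\varepsilon_n^{2m}=L^{1-q}$ for $q<1$, and $n\varepsilon_n^{2m}=\ln n$ for $q\ge1$.

**Lemma 1** *Let $q\le1$. For each $A\ge1$ there is $B$ such that, uniformly over $\mathcal F_q$, with probability $1-O(1/n)$,*

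$$\lambda\big\{|t|\le n:\ |\hat f_Y^{ft}(t)-f_Y^{ft}(t)|>B\varepsilon_n^m\big\}\le e^{-AL}.$$

**Proof:** Since $\ell^q$ is subadditive, $E\ell(Y_1)^q\le mC_7$. Let $k_0=\lceil\log_2L\rceil$. Split $\mathbb R$ into the shells $\{2^k\le\ell<2^{k+1}\}$, $0\le k<k_0$, and the remainder $\{\ell\ge2^{k_0}\}$, which gets the index $k_0$. Let $p_k$ be the probability that $Y_1$ lies in the $k$th set, so that $\sum_k2^{kq}p_k\lesssim1$. Write $\hat f_Y^{ft}-f_Y^{ft}=\sum_kZ_k$ accordingly. For fixed $t$ and $x>0$, Bernstein's inequality gives

$$|Z_k(t)|\lesssim(p_kx/n)^{1/2}+x/n\tag{7}$$

with probability at least $1-4e^{-x}$.

For $k<k_0$, the function $Z_k$ has Lipschitz constant $2\exp(2^{k+1})$. Apply (7) with $x=2^{k+1}+4\ln n$ on a grid of mesh $n^{-1}\exp(-2^{k+1})$ in $[-n,n]$. With probability $1-O(1/n)$, we obtain

$$\sup_{|t|\le n}\sum_{k<k_0}|Z_k(t)|\lesssim n^{-1/2}\sum_{k<k_0}\big[(2^kp_k)^{1/2}+(p_k\ln n)^{1/2}\big]+\frac{L+\ln^2n}{n}.$$

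By the Cauchy–Schwarz inequality, the squared sum on the right is

$$\lesssim\sum_{k<k_0}2^{k(1-q)}+\ln n\sum_{k<k_0}2^{-kq}\lesssim n\varepsilon_n^{2m}.$$

As $L\le n^{1/4}$, the whole bound is $O(\varepsilon_n^m)$.

For the remainder, $p_{k_0}\lesssim L^{-q}$. With $x=AL+2\ln n$, the right side of (7) is again $O(\varepsilon_n^m)$, with a constant depending on $A$. The set of $|t|\le n$ where (7) fails has expected measure at most $8e^{-AL}/n$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1(a):** As $\mathcal F_q\subseteq\mathcal F_1$ for $q>1$, the argument for $q=1$ also covers $q>1$. So let $q\le1$. Put $s=\sin(\pi/m)$ and $N=8C_7/(s\varepsilon_n)$. For this $N$, the factor in Theorem 2 equals $e^{A_0L}$ with a constant $A_0$. Choose $A=A_0+1$ and take $B$ from Lemma 1. Let $\varepsilon\ge\varepsilon_n$ be a constant multiple of $\varepsilon_n$ with $3B\varepsilon_n^m\le(s\varepsilon)^m/4$, and define $t_n\ge T$ by $C_2\rho(t_n)=\varepsilon$. Then $t_n\le n$.

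The class is bounded in $L_2$, so the exceptional event of Lemma 1 contributes $O(1/n)$ to the risk. Outside that event, every $g_i$ close enough to $f_X$ in $L_1$ satisfies (4), and hence so does $\hat f_X$. Write $\varphi=f_X^{ft}$ and $\psi=\hat f_X^{ft}$. On $[-t_n,t_n]$ we have $|\varphi|\ge\varepsilon$, and

$$|\psi^m-\varphi^m|\le(s\varepsilon)^m/4$$

outside a set $\mathcal E$ of measure at most $2e^{-AL}$.

Now $\psi^m-\varphi^m=\prod_\omega(\psi-\omega\varphi)$, where $\omega$ runs through the $m$th roots of unity. At each $t$, every factor except the smallest has modulus at least $s|\varphi|$. Therefore $[-t_n,t_n]\setminus\mathcal E$ splits into sets $S_\omega$ such that, on $S_\omega$,

$$|\psi-\omega\varphi|\le\frac{s\varepsilon}4\Big(\frac\varepsilon{|\varphi|}\Big)^{m-1},\qquad|\psi-\omega'\varphi|\ge s\varepsilon\quad\text{for }\omega'\ne\omega.\tag{8}$$

Apply Theorem 2 to the measure with density $4(\hat f_X-\omega f_X)/(s\varepsilon)$. By (8), its transition set within $[-t_n,t_n]$ lies in $\mathcal E$. Thus every interval $I\subseteq[-t_n,t_n]$ of length $2$ satisfies

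$$\min\{\lambda(I\cap S_\omega),\ \lambda(I\setminus S_\omega)\}\le4e^{-L}.\tag{9}$$

For $I=[-1,1]$, some $\omega$ has $\lambda(I\cap S_\omega)\ge1/m$, and hence $\lambda(I\setminus S_\omega)\le4e^{-L}$. We claim that $\omega=1$. Let $\Theta=\int_I|\varphi(t)|^2(1-|t|)\,dt\ge\varepsilon^2$. By (8),

$$\Big|\int_I\psi(t)\overline{\varphi(t)}\,(1-|t|)\,dt-\omega\Theta\Big|\le s\Theta/4+8e^{-L}\le s\Theta/2.$$

The integral on the left is non-negative, since $\psi\overline\varphi$ is a characteristic function and the triangle function has a non-negative Fourier transform. Every root $\omega\ne1$ has distance at least $s$ from $[0,\infty)$, which proves the claim.

Move $I$ to either side in steps of length at most one. Consecutive intervals overlap, so (9) gives $\lambda(I\setminus S_1)\le4e^{-L}$ at each step. It follows that $\lambda([-t_n,t_n]\setminus S_1)\lesssim t_ne^{-L}$. On $S_1$ we have $|\psi-\varphi|\le\varepsilon^2/|\varphi|$. Parseval's identity, (2) and (5) now yield

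$$\|\hat f_X-f_X\|^2\lesssim\varepsilon^4\int_{-t_n}^{t_n}|\varphi|^{-2}+t_ne^{-L}+\int_{t_n}^\infty\rho^2\lesssim r_n.\qquad∎$$

For the lower bounds, let $D$ be the density proportional to $[(y-\sin y)/y^3]^2$, where $y=Tx/2$. Then $D(x)\asymp(1+x^4)^{-1}$. Its transform is a multiple of the self-convolution of $(1-2|t|/T)_+^2$, so it is non-negative and vanishes for $|t|\ge T$.

Let $\mathcal A(c)$ be the set of densities $f$ with the following properties:

- $f\ge cD$;
- on $[-T,T]$, the transform $f^{ft}$ is real and at least $C_2\rho(T)+cD^{ft}$;
- $|f^{ft}(t)|=C_2\rho(|t|)$ for $|t|\ge T$, and $f^{ft}(t)=C_2\rho(|t|)$ for all large $|t|$.

All such densities satisfy (2). To construct one, extend $\rho(|t|)$ from $|t|\ge T$ to an even $C^\infty$-function $\tilde\rho$ with $\tilde\rho\ge\rho(T)$ on $[-T,T]$. This function and its derivatives are integrable, so its inverse transform $z$ satisfies $|z|\lesssim D$. We take $C_2$ so small that $C_2|z|\le D/4$. Then

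$$f^{(0)}=C_2z+(1-C_2\tilde\rho(0))D\in\mathcal A(1/2),\qquad f^{(0)}\lesssim D.$$

**Lemma 2** *Let $q<1$, or let $\rho$ be ordinary smooth. There is $C'$ such that, for each $\eta\in(0,1/16]$, the following holds with some $c_\eta>0$. If $f\in\mathcal A(c)$ with $c\in[1/4,1/2]$, and $n$ is large enough, then for every estimator $\hat f$ there is $\tilde f\in\mathcal A(c-2\eta)$ with*

$$\int\ell^q|\tilde f-f|\le C'\eta,\qquad P_{\tilde f}\big(\|\hat f-\tilde f\|^2\ge c_\eta r_n\big)\ge1/3.$$

**Proof:** Here the factors in $\lesssim$ do not depend on $\eta$ or $f$. For $q<1$, let $J=\lceil L\rceil$ and $w=\eta L^{-q}$. For $q\ge1$, let $J=1$ and $w=\eta$. In both cases $w/J\ge\eta\varepsilon_n/2$. Put $\delta=2^{-J}$, $D_j(x)=2^{-j}D(2^{-j}x)$, and

$$H=\frac12D_J+\frac1{2J}\sum_{j=1}^JD_j,\qquad f_*=f-wD+wH.$$

Then $f_*\in\mathcal A(c-\eta)$ and $f_*\ge(c-\eta)D+wH$. Moreover, $w\int\ell^qH\lesssim wJ^q\lesssim\eta$. Using the term with $2^j\asymp|x|$ when $|x|\le2^J$, and $D_J$ otherwise, we find

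$$wH(x)\gtrsim\eta\varepsilon_n\min\{|x|^{-1},\delta^{-3}x^{-4}\},\qquad|x|\ge1.\tag{10}$$

Let $\varepsilon=c_0\eta\varepsilon_n$ with a small constant $c_0$. Define $t_n$ by $C_2\rho(t_n)=\varepsilon$, and put $\Delta=\Delta(t_n)$ and $R=\lfloor\Delta/\delta\rfloor$. We have $\ln R\gtrsim L$ for $q<1$, and $\ln R\gtrsim\ln n$ for $q\ge1$. In both cases,

$$n\varepsilon^{2m}/w\lesssim c_0^{2m}\ln R.\tag{11}$$

Fix a $C^\infty$-function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\tau=t_n+j\delta$, $0\le j<R$, let $\theta_\tau$ be the odd function with

$$\theta_\tau(t)=S\Big(\frac{t-\tau}\delta\Big)-S\Big(\frac{t-\tau-2\Delta}\delta\Big),\qquad t\ge0.$$

Define the real function $f_\tau$ by $f_\tau^{ft}=f_*^{ft}\exp(2\pi i\theta_\tau/m)$. Rotation by a root of unity also underlies the non-identifiability examples of Meister (2007, Section 2) and Belomestny et al. (2024, Section 4). Here the transform never vanishes, and the rotation takes place in a hidden window.

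We first check that $f_\tau$ is a density. By (6), the function $u=f_\tau^{ft}-f_*^{ft}$ satisfies $\int|u|\lesssim\varepsilon\Delta$, $\int|u'|\lesssim\varepsilon$ and $\int|u^{(4)}|\lesssim\varepsilon\delta^{-3}$. Hence

$$|f_\tau(x)-f_*(x)|\lesssim\varepsilon\min\{\Delta,|x|^{-1},\delta^{-3}x^{-4}\}.$$

For small $c_0$, we conclude that $|f_\tau-f_*|\le\eta D+wH$. This follows from (10) for $|x|\ge1$, and from $\varepsilon\Delta\to0$ for $|x|\le1$, where $\beta>1/2$ is used. As $f_\tau^{ft}(0)=1$, we obtain $f_\tau\in\mathcal A(c-2\eta)$. Both $f_*$ and $f_\tau$ satisfy the first assertion of the lemma. Since $\theta_\tau=1$ on an interval of length $\Delta$, there is $c_\eta>0$ with

$$\|f_\tau-f_*\|^2\ge4c_\eta r_n.\tag{12}$$

Let $g_*$ and $g_\tau$ be the $m$-fold self-convolutions of $f_*$ and $f_\tau$. Keeping $wD_J/2$ in one factor and $D/8$ in the others gives

$$g_*(x)\gtrsim w\delta\,(1+\delta^4x^4)^{-1}.$$

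The function $v_\tau=g_\tau^{ft}-g_*^{ft}=(f_*^{ft})^m(e^{2\pi i\theta_\tau}-1)$ vanishes wherever $\theta_\tau$ is an integer. So it is carried by four intervals of length $\delta$, and these do not overlap for different $\tau$. Also, $|v_\tau|+\delta^2|v_\tau''|\lesssim\varepsilon^m$. For real numbers $\alpha_\tau$, Parseval's identity therefore gives

$$\int\frac{[\sum_\tau\alpha_\tau(g_\tau-g_*)]^2}{g_*}\lesssim\frac1{w\delta}\sum_\tau\alpha_\tau^2\int\big(|v_\tau|^2+\delta^4|v_\tau''|^2\big)\lesssim\frac{\varepsilon^{2m}}w\sum_\tau\alpha_\tau^2.$$

Let $\mu$ be the operator norm of the matrix $\Gamma_{\tau\tau'}=\int(g_\tau-g_*)(g_{\tau'}-g_*)/g_*$. By (11), we have $n\mu\le(\ln R)/8$ if $c_0$ is small.

We now use the second moment method for mixtures; see Ingster & Suslina (2003). Since $|\Gamma_{\tau\tau'}|\le\mu$ and $\sum_{\tau'}|\Gamma_{\tau\tau'}|\le R^{1/2}\mu$, the sample distributions satisfy

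$$\chi^2\Big(R^{-1}\sum_\tau P_{f_\tau},P_{f_*}\Big)=R^{-2}\sum_{\tau,\tau'}\big[(1+\Gamma_{\tau\tau'})^n-1\big]\le R^{-1/2}n\mu e^{n\mu}\le R^{-1/4}\to0.$$

For the event $\Omega=\{\|\hat f-f_*\|^2<c_\eta r_n\}$, it follows that $P_{f_*}(\Omega^c)+R^{-1}\sum_\tau P_{f_\tau}(\Omega)\ge2/3$. In view of (12), either $f_*$ or some $f_\tau$ can serve as $\tilde f$. ∎

**Proof of Theorem 1(b):** Apply Lemma 2 to $f^{(0)}$ with $\eta=1/16$. The resulting density belongs to $\mathcal F_q$ if $q=0$, or if $C_7\ge\int\ell^qf^{(0)}+C'$. ∎

**Proof of Proposition 1:** We iterate Lemma 2, following a familiar route to individual lower bounds (cf. Birgé, 1986). Let $\eta_1=1/16$. Given $f^{(k-1)}$ and $\eta_k$, choose $n_k>n_{k-1}$ so large that the lemma applies and $c_{\eta_k}\ge k\xi_{n_k}$. Let $f^{(k)}$ be the density which it provides for $\hat f_{n_k}$.

Next choose $\eta_{k+1}\le\eta_k/2$ so small that every density $f$ satisfying (2) and $\int|f-f^{(k)}|\le2C'\eta_{k+1}$ has

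$$mn_k\int|f-f^{(k)}|\le1/6,\qquad\|f-f^{(k)}\|^2\le c_{\eta_k}r_{n_k}/4.$$

The second requirement can be met because $\rho$ is square-integrable on $[T,\infty)$.

As $\sum_k2\eta_k\le1/4$, all $f^{(k)}$ lie in $\mathcal A(1/4)$. They converge in $L_1(\ell^q\,dx)$ to some $f_X\in\mathcal F_q$, which satisfies both inequalities for every $k$. Thus, under $f_X$, the squared error of $\hat f_{n_k}$ is at least $c_{\eta_k}r_{n_k}/4$ with probability at least $1/6$. Its expectation is at least $k\xi_{n_k}r_{n_k}/24$. ∎

It remains to prove Theorem 2. From now on, all constants are absolute. Write $G=\sigma^{ft}$ and $\nu=|\sigma|$. Let $U_1,U_2,\ldots$ be independent and uniform on $[-1,1]$, and put $V=\sum_j2^{-j}U_j$. The density of $V$ is $C^\infty$, bounded by one and supported on $[-1,1]$. In particular, its Fourier transform $K$ is a Schwartz function. Define

$$F_\delta(t)=E|G(t+\delta V)|^2=\iint e^{it(x-y)}K(\delta(x-y))\,d\sigma(x)\,d\overline\sigma(y).$$

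We shall keep these local averages near the value $2$ through all scales. The cost at each scale is governed by

$$b_r(y)=\min\{\nu([y-r,y)),\,\nu((y,y+r])\},\qquad Q(r)=\frac{\|b_r\|^2}r,\qquad a(\delta)^2=\sum_{l\ge0}2^{-l}Q(2^l/\delta).$$

**Lemma 3** *For all $t$ and $\delta>0$, we have $\delta|F_\delta'(t)|\lesssim a(\delta)\big(F_\delta(t)^{1/2}+a(\delta)\big)$.*

**Proof:** By modulating and rescaling $\sigma$, we may assume $t=0$ and $\delta=1$. Write $a=a(1)$. As $b_r$ increases with $r$, we have $\|b_r\|\le2ra$ for $r\ge1$. Fix $\Lambda\ge1$ with $\sum_{l\ge1}\sup_{|u|\ge\Lambda l}|K(u)|\le1/4$.

We first approximate $\sigma$ by separated atoms. Divide each block $B_j=[3\Lambda j,3\Lambda(j+1))$ into three half-open thirds. Let $X_j$ be the outer third with the smaller $\nu$-mass. Then $\nu(X_j)\le b_{2\Lambda}(y)$ for all $y$ inside the middle third.

Let $Z_j$ be the interval between $X_j$ and $X_{j+1}$; it has length at most $4\Lambda$. Let $c_j$ be a median of $\nu$ restricted to $Z_j$, or the right endpoint of $X_j$ if $\nu(Z_j)=0$. The sets $W_j=X_j\cup Z_j$ partition $\mathbb R$, and

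$$\Lambda l\le c_{j+l}-c_j\le9\Lambda l,\qquad l\ge1.$$

Put $\alpha_j=\sigma(W_j)$ and $d_j=\int_{W_j}|x-c_j|\,d\nu(x)$. By the median property,

$$\int_{Z_j}|x-c_j|\,d\nu(x)=\int_{Z_j}\min\{\nu(Z_j\cap(-\infty,y)),\,\nu(Z_j\cap(y,\infty))\}\,dy.$$

So $d_j\le5\int_{B_j}b_{2\Lambda}+\int_{Z_j}b_{4\Lambda}$. Writing $|\cdot|_2$ for the norm of a square-summable sequence, we get $|d|_2\lesssim a$.

Let $\kappa(u)$ be either $K(u)$ or $iuK(u)$. On $W_j\times W_k$, split $\kappa(x-y)-\kappa(c_j-c_k)$ into the increment in $x$, the increment in $y$, and the mixed second difference. This gives

$$\Big|\int_{W_j}\int_{W_k}\kappa(x-y)\,d\overline\sigma(y)\,d\sigma(x)-\kappa(c_j-c_k)\alpha_j\overline{\alpha_k}\Big|\lesssim\frac{d_j|\alpha_k|+|\alpha_j|d_k+d_jd_k}{(1+|j-k|)^2}.$$

Summing over $j$ and $k$, we obtain

$$\Big|\iint\kappa(x-y)\,d\sigma(x)\,d\overline\sigma(y)-\sum_{j,k}\kappa(c_j-c_k)\alpha_j\overline{\alpha_k}\Big|\lesssim a|\alpha|_2+a^2.\tag{13}$$

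For $\kappa=K$, the double sum is at least $|\alpha|_2^2/2$ by the choice of $\Lambda$, as in the inequality of Ingham (1936). Hence

$$|\alpha|_2\lesssim F_1(0)^{1/2}+a.\tag{14}$$

For $\kappa(u)=iuK(u)$, the double integral is $F_1'(0)$ and the diagonal terms of the sum vanish. By Markov's inequality, $\nu([c_j-\Lambda/4,c_j+\Lambda/4])\ge|\alpha_j|-4d_j$. For $l\ge1$ and $y\in(c_j+\Lambda/4,c_j+3\Lambda/4)$, we therefore have

$$\min\{|\alpha_j|,|\alpha_{j+l}|\}\le b_{9\Lambda l}(y)+4(d_j+d_{j+l}).$$

These intervals are disjoint for different $j$. So the sequence of minima has norm $\lesssim la$, and $\sum_j|\alpha_j\alpha_{j+l}|\lesssim la|\alpha|_2$. Since $|\kappa(c_j-c_{j\pm l})|\lesssim l^{-3}$, the double sum in (13) is $\lesssim a|\alpha|_2$. Together with (14), this proves the lemma. ∎

**Lemma 4** *Under the assumptions of Theorem 2, the numbers $a_j=a(2^{-j})$ satisfy*

$$\sum_{j\ge1}\ln(1+a_j^2)\lesssim M:=N^{1/(1+q)}.$$

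**Proof:** Let $p(x)=\min\{x,x^{1/4}\}$. This function is subadditive, and $p(\theta x)\le\theta^{1/4}p(x)$ for $0\le\theta\le1$. For an integer $u\ge1$, put $N_u=\nu(\{|x|>2^u\})\le2Nu^{-q}$. We first show that

$$\sum_{j\ge u}p(Q(2^j))\lesssim N^{1/2}+N_u.\tag{15}$$

The range $|y|\le2^u$ contributes at most $2^{u+1-j}N^2$ to $Q(2^j)$, which accounts for the term $N^{1/2}$. By symmetry, it suffices to treat the range $y>2^u$. For $s\in\{2^l:l\in\mathbb Z\}$ and $k\ge1$, define the intervals

$$I_{s,k}=\{y>2^u:\ ks<\nu((y,\infty))\le(k+1)s\}.$$

For given $s$, at most $N_u/s$ of them are non-empty. If $y>2^u$ and $b_r(y)>s$, then $y$ lies in some $I_{s,k}$. This interval is contained in $[y-r,y+r]$, since $\nu((\cdot,\infty))$ varies by less than $s$ on it. Using $b_r^2\le\sum_s4s^2\mathbf 1\{b_r>s\}$, we get

$$\frac1r\int_{2^u}^\infty b_r^2\le\sum_{s,k}8s^2\,\frac{\lambda(I_{s,k})}{2r}\,\mathbf 1\{\lambda(I_{s,k})\le2r\}.$$

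Apply $p$ and sum over $r=2^j$. Each interval produces a geometric series with sum $\lesssim p(s^2)$. The total is therefore

$$\lesssim N_u\sum_sp(s^2)/s=N_u\sum_s\min\{s,s^{-1/2}\}\lesssim N_u,$$

which proves (15).

We have $p(a_j^2)\le\sum_l2^{-l/4}p(Q(2^{j+l}))$. For $1\le u\le M$, both $N^{1/2}$ and $Nu^{-q}$ are at most $M^2/u$. Thus

$$\sum_{j\ge u}p(a_j^2)\lesssim M^2/u,\qquad1\le u\le M.\tag{16}$$

Since $\ln(1+x)\lesssim p(x)^{1/4}$, Hölder's inequality and (16) give $\sum_{u\le j<2u}\ln(1+a_j^2)\lesssim(uM)^{1/2}$. Summing over the powers of two $u\le M$ yields $O(M)$. For the remaining $j$, use $\ln(1+x)\lesssim p(x)$ and (16) with the largest such $u$. ∎

**Lemma 5** *Let $h(y)=(1-y^2)_+^2$, and let $U$ be uniform on $[-1,1]$. Suppose that $\Psi:[-1,1]\to\mathbb R$ is continuously differentiable and that $|\Psi'|\le A$ wherever $|\Psi|\le2$. Then*

$$Eh(\Psi(U))\ge h(E\Psi(U))\big/(1+1200A^2).$$

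**Proof:** We may assume that $x=E\Psi(U)\in[0,1)$. The function $\Psi$ attains the value $x$.

Suppose that $A\le1/20$. Then $|\Psi-x|\le2A\le1/10$ throughout. If $x\ge0.7$, Jensen's inequality applies, because $h$ is convex on $[0.6,\infty)$. If $x<0.7$, then $h(x)\ge1/4$, and $h''\ge-4$ gives

$$Eh(\Psi(U))\ge h(x)-8A^2\ge h(x)/(1+64A^2).$$

Suppose that $A>1/20$, so that $1+1200A^2\ge\max\{4,8A\}$. If $\Psi$ has no zero, it is positive, and Jensen's inequality gives

$$Eh(\Psi(U))\ge E(1-\Psi(U))_+^2\ge(1-x)^2\ge h(x)/4.$$

Otherwise $|\Psi|\le1/2$ within distance $1/(2A)$ of a zero, and so $Eh(\Psi(U))\ge\min\{1/2,1/(8A)\}$. ∎

**Proof of Theorem 2:** Let $\mathcal T=\{1<|G|<2\}$. We claim that, for $0<\delta\le1$,

$$F_\delta(t)=2\quad\Longrightarrow\quad\lambda(\mathcal T\cap[t-\delta,t+\delta])\ge\delta\exp(-C''M)\tag{17}$$

with an absolute constant $C''$. Modulating $\sigma$ and contracting it by the factor $\delta$ does not increase $\int\ell^q\,d|\sigma|$. So we may take $t=0$ and $\delta=1$.

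The variables

$$\zeta_j=F_{2^{-j}}\Big(\sum_{k\le j}2^{-k}U_k\Big)-2=E\big(|G(V)|^2\,\big|\,U_1,\ldots,U_j\big)-2$$

form a bounded martingale with $\zeta_0=0$ and limit $|G(V)|^2-2$. Given $U_1,\ldots,U_{j-1}$, regard $\zeta_j$ as a function of $U_j$. By Lemma 3, it satisfies the assumption of Lemma 5 with $A=A_j\lesssim a_j+a_j^2$. Iterating Lemma 5 and applying Lemma 4, we obtain

$$P(V\in\mathcal T)\ge Eh(|G(V)|^2-2)\ge\prod_{j\ge1}(1+1200A_j^2)^{-1}\ge\exp(-C''M).$$

The density of $V$ is at most one, so (17) follows.

Finally, assume that $I$ is closed and non-degenerate. For an interval $I'=[t-\delta,t+\delta]$, write $F(I')=F_\delta(t)$. Let $S=I\cap\{|G|\le1\}$ if $F(I)\ge2$, and $S=I\cap\{|G|\ge2\}$ otherwise.

For $y\in S$, consider the intervals $y+\theta(I-y)$, $0<\theta\le1$. They contain $y$ and lie in $I$. Their $F$-value is continuous in $\theta$ and tends to $|G(y)|^2$ as $\theta\to0$. Hence one of them has $F$-value $2$.

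These intervals cover $S$. By Vitali's covering lemma, there is a disjoint subfamily of total length at least $\lambda(S)/5$. Applying (17) to each member gives

$$\lambda(S)\le10\exp(C''M)\,\lambda(I\cap\mathcal T).$$

As $M\ge1$, the theorem follows. ∎
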